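# Lower Bounds and Examples: Attenuation Bias of Optimally-Transported GMM under Overidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2026) shows that optimally-transported GMM (OTGMM) with only the least-squares moment condition leaves the attenuation bias from classical measurement error unchanged. We determine how much of this bias can be removed by adding functions of the regressor as instruments. In the small-error limit, we derive the exact remaining share for finitely many instruments with bounded continuous derivatives and any positive-definite quadratic transport cost. For a scalar latent regressor with a density, the infimum of this share is $1/S$, where $S$ is an explicit constant of its distribution. If the density is log-concave, at least half of the bias remains, and an exponential regressor shows that one half is optimal. For normal errors of any variance, the population value retains at least the share $1-\sqrt{1-1/S}$ under every affine-invariant system of moment conditions that includes least squares and is implied by a linear conditional mean. This constant is optimal over that class. We also give an example in which requiring normal, independent residuals removes the entire first-order bias.

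## 1 Introduction

Schennach and Starck (2026) introduce OTGMM, which moves the observations by the smallest mean-square amount that makes the moment conditions hold. They motivate the method by errors in the variables and suggest that its accuracy typically improves with the degree of overidentification. Kato (2026, Section 5) examines this motivation in the classical errors-in-variables regression. He shows that OTGMM returns the attenuated ordinary least squares (OLS) estimator when only the OLS moment condition is used, and that the selected value generally depends on the transport metric. His regression is just identified, so it leaves open whether more moment conditions and a suitable metric can recover the latent coefficient.

In this study, we answer this question for moment conditions implied by a linear conditional mean. Additional instruments can reduce the bias, but only down to a level determined by the shape of the latent regressor's distribution. This limit is specific to the estimator. In the small-error analysis, whenever OTGMM removes part of the first-order bias, an instrumental-variable estimator based on the same moments removes all of it.

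### 1.1 Lower Bounds

We measure the bias of OTGMM as a share of the bias of OLS. Our bounds depend on a constant $S\in[1,\infty]$, which for regular densities is the second moment of the Stein kernel of the standardized latent regressor. It is at most two for every log-concave distribution.

The small-error analysis lets the measurement-error variance tend to zero and assumes only independence and finite variances. For finitely many linearly independent instruments with bounded continuous derivatives, Theorem 3.1 gives the exact limiting share. It covers the population value and, when the bias dominates the sampling error, every global minimizer of the sample problem. Adding instruments never increases the share, which confirms the suggestion of Schennach and Starck in this model. However, the share is at least $1/S$, and hence at least $1/2$ for a log-concave regressor. Theorem 5.1 extends the value $1/2$ to the average over directions for several log-concave regressors with identity covariance and Euclidean cost.

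The large-error analysis allows normal errors of any variance and concerns the population value. The moment conditions may be infinite in number and need not be smooth, but they must be invariant to affine changes of the variables. Theorem 4.1 shows that the remaining share is at least $1-\sqrt{1-1/S}$, which exceeds $0.29$ for a log-concave regressor.

### 1.2 Examples

For an exponential regressor, we find a single additional instrument that is optimal in the small-error analysis. Its remaining share can be arbitrarily close to $1/2$. We also construct moment conditions that approach the large-error bound. Finally, we show that the restriction to conditional-mean moments is needed. If the errors are normal, the outcome is held fixed, and the residual is required to be normal and independent of the regressor, then OTGMM removes the whole first-order bias for exponential and uniform regressors.

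### 1.3 Organization

Section 2 describes the model. Sections 3 and 4 contain the small-error and large-error results, each followed by its examples. Section 5 treats several regressors and credits earlier work, and Section 6 concludes. The longer proofs are in the appendices.

## 2 OTGMM and the Model Studied Here

### 2.1 Setup

We write $\mathbb V$ for the variance, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, and $\top$ for transposition. As in Kato (2026, Section 5.1), the observed pair $(x,y)$ satisfies

$$y=\beta_0w+\varepsilon,\qquad x=w+\sigma u, \tag{1}$$

where $w$, $u$, and $\varepsilon$ are independent with mean zero. We normalize $\mathbb V(w)=\mathbb V(u)=1$ and assume $\mathbb V(\varepsilon)=\sigma_\varepsilon^2\in(0,\infty)$, $\sigma>0$, and $\beta_0\ne0$. The OLS slope is $\beta_{\rm OLS}=\beta_0/(1+\sigma^2)$.

Fix $k\in\mathbb R$ and $l\ge0$. An adjustment is a square-integrable vector $\delta=(\delta_1,\delta_2)$ with an arbitrary joint distribution with $(x,y)$. The adjusted values and the transport cost are

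$$z=x+\delta_1,\qquad v=y+k\delta_1+l\delta_2,\qquad \tfrac12\mathbb E\|\delta\|^2 . \tag{2}$$

By completing the square, every positive-definite quadratic cost in $(z-x,v-y)$ is a multiple of such a cost with $l>0$. The Euclidean cost has $k=0$ and $l=1$. The choice $k=l=0$ holds the outcome fixed.

An *instrument space* $\mathcal H$ is a vector space of measurable functions containing the affine functions. The moment conditions for $\theta=(\alpha,\beta)\in\mathbb R^2$ are

$$\mathbb E[h(z)(v-\alpha-\beta z)]=0\qquad\text{for all }h\in\mathcal H. \tag{3}$$

We also consider *standardized* instruments, for which $h(z)$ is replaced by $h(\bar z)$, where $\bar z=(z-\mathbb Ez)/\mathbb V(z)^{1/2}$. This amounts to adding the mean and variance of $z$ as parameters.

Let $Q_\sigma^*$ be the infimum of the cost over all feasible $(\delta,\theta)$. Because a population minimizer need not exist (Kato, 2026, Section 7.1), we call $\beta_\sigma$ a *selected slope* if it is a limit of the slopes of feasible points whose costs tend to $Q^*_\sigma$. The slope of every minimizer of the population OTGMM objective is a selected slope. The *remaining share* is

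$$R_\sigma=\frac{\beta_0-\beta_\sigma}{\beta_0-\beta_{\rm OLS}} . \tag{4}$$

In Kato's just-identified example, we have $R_\sigma=1$.

### 2.2 A Constant of the Latent Distribution

Let $\mathcal C$ be the space of continuously differentiable functions with bounded derivative, and define

$$S=\sup\left\{\mathbb E[wh(w)]^2:\ h\in\mathcal C,\ \mathbb E[h'(w)^2]\le1\right\}\in[1,\infty]. \tag{5}$$

Consider a centered density $f$ that is positive and continuous on an open interval and zero elsewhere. Its *Stein kernel* is $\tau(t)=f(t)^{-1}\int_t^\infty rf(r)\,dr$.

**Lemma 2.1 (Properties of $S$).** *If $w$ has such a density, then $S=\mathbb E[\tau(w)^2]$. If $w$ is log-concave, then $S\le2$.*

These facts are known. The inequality is the one-dimensional case of Chen and Klartag (2026, Theorem 1.4). Appendix A includes a proof. The following table lists some standardized distributions.

| Distribution of $w$ | $\tau(t)$ | $S$ | $1/S$ |
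|---|---|---|---|
| Normal | $1$ | $1$ | $1$ |
| Uniform | $(3-t^2)/2$ | $6/5$ | $5/6$ |
| Laplace | $(1+\sqrt2\,\lvert t\rvert)/2$ | $5/4$ | $4/5$ |
| Exponential | $1+t$ | $2$ | $1/2$ |
| Gamma with shape $p$ | $1+t/\sqrt p$ | $1+1/p$ | $p/(1+p)$ |

## 3 Lower Bound in the Small-Error Analysis

We call an instrument space *regular* if it is a finite-dimensional subspace of $\mathcal C$ and no nonzero element satisfies $h(w)=0$ almost surely. On compact parameter sets, the moment functions in (3) then satisfy the growth condition of Kato (2026, Theorem 6.1). The bias below is therefore unrelated to the irregular behavior in his counterexample to consistency.

### 3.1 The Remaining Share

The transport metric enters only through

$$\kappa=\frac{(\beta_0-k)^2+l^2}{\sigma_\varepsilon^2}.$$

We have $\kappa>0$ for every positive-definite cost. When the outcome is fixed, $\kappa$ is the signal-to-noise ratio and is again positive. Define

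$$\rho(\mathcal H,\kappa)=\min\left\{\mathbb E[h'(w)^2]+\kappa\,\mathbb E[(h(w)-w)^2]:\ h\in\mathcal H,\ \mathbb E[wh(w)]=1\right\}. \tag{6}$$

**Theorem 3.1 (Exact remaining share).** *Let $\mathcal H$ be regular, let $\kappa>0$, and write $\rho=\rho(\mathcal H,\kappa)$.*

*(a) With the instruments in (3) or their standardized versions, selected slopes exist for all small $\sigma$. For any choice of them, as $\sigma\to0$, we have*

$$R_\sigma\to\rho,\qquad \frac{2Q_\sigma^*}{\sigma^4}\to\frac{\beta_0^2}{\sigma_\varepsilon^2}(1-\rho).$$

*(b) Consider $n$ i.i.d. observations from (1) with $\sigma=\sigma_n\to0$ and $\sqrt n\,\sigma_n^2\to\infty$. With probability approaching one, the sample version of (2)–(3) has a global minimizer. The ratio (4), evaluated at the slope of any global minimizer, converges in probability to $\rho$.*

Appendix B gives the proof. It derives the localization of global minimizers and the quadratic approximation of the cost, whose analogues are assumed in Kato (2026, Theorem 6.2).

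**Corollary 3.2 (Sharp lower bound).** *The share $\rho(\mathcal H,\kappa)$ is nonincreasing in $\mathcal H$ and nondecreasing in $\kappa$. For every regular $\mathcal H$ and every $\kappa>0$, we have*

$$1/S\le\rho(\mathcal H,\kappa)\le1 .$$

*In particular, $\rho\ge1/2$ if $w$ is log-concave. If $w$ has a density, the infimum of $\rho$ over regular $\mathcal H$ and $\kappa>0$ equals $1/S$.*

*Proof.* Monotonicity follows from (6), and the identity function gives $\rho\le1$. By (5), we have $1/S=\inf\{\mathbb E[h'(w)^2]:h\in\mathcal C,\ \mathbb E[wh(w)]=1\}$, which gives the lower bound.

Now let $w$ have a density, and take $h$ that nearly attains this infimum. If $h(w)$ is almost surely affine in $w$, then $h'(w)=1$ almost surely, and we replace $h$ by the identity. In either case, the span of $h$ and the affine functions is regular. Letting $\kappa\to0$ in (6) proves the last claim. ∎

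Small values of $\kappa$ arise for any given metric when $\sigma_\varepsilon$ is large. They also arise for any given model when $(k,l)$ is close to $(\beta_0,0)$. Thus, even a metric chosen with knowledge of $\beta_0$ is subject to the bound. The gamma family with $p\to0$ shows that no positive bound holds uniformly over all latent distributions.

### 3.2 An Exponential Regressor

**Proposition 3.3 (Optimal instrument).** *Let $w+1$ be standard exponential, and let $a>0$ solve $a(1+a)=\kappa$. Define $h_a(t)=t+a^{-1}e^{-a(t+1)}-\kappa^{-1}$ for $t\ge-1$, and $h_a(t)=h_a(-1)$ otherwise. For every regular $\mathcal H$, we have*

$$\rho(\mathcal H,\kappa)\ge\frac{1+a}{2+a}=\frac{1+\sqrt{1+4\kappa}}{3+\sqrt{1+4\kappa}},$$

*with equality if $h_a\in\mathcal H$.*

*Proof.* Put $\langle f,h\rangle=\mathbb E[f'(w)h'(w)]+\kappa\,\mathbb E[f(w)h(w)]$. On its constraint set, the objective in (6) equals $\langle h,h\rangle-\kappa$. Since $h_a'(-1)=0$, we have $h_a\in\mathcal C$. For $h\in\mathcal C$, integration by parts gives

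$$\langle h_a,h\rangle=\mathbb E[(h_a'-h_a''+\kappa h_a)(w)\,h(w)]=\kappa\,\mathbb E[wh(w)].$$

When $\mathbb E[wh(w)]=1$, the Cauchy–Schwarz inequality therefore gives $\langle h,h\rangle\ge\kappa/\mathbb E[wh_a(w)]$, with equality for a multiple of $h_a$. Substituting $\mathbb E[wh_a(w)]=1-(1+a)^{-2}$ completes the proof. ∎

The optimal share tends to $1/2$ as $\kappa\to0$ and equals $2/3$ at $\kappa=2$. One overidentifying restriction attains it, and further instruments have no first-order effect.

**Remark (The same moments can remove the first-order bias).** Suppose that $\rho<1$, and let $h$ attain (6). The first-order condition in the direction $h(t)-t$ gives $\mathbb E[h'(w)]=\rho$. The instrument $h(t)-\rho t$ thus has mean derivative zero and covariance $1-\rho>0$ with $w$. By (B.2), the corresponding instrumental-variable slope is $\beta_0+o(\sigma^2)$. The lower bound therefore comes from the way OTGMM weights the moments.

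## 4 Lower Bound in the Large-Error Analysis

### 4.1 A Bound for Every Error Variance

We now describe a system of moment conditions by the set $\mathcal P$ of distributions of $(z,v)$ that satisfy it. These distributions have finite second moments and $\mathbb V(z)>0$. The system includes the OLS conditions, so $(\alpha,\beta)$ is the least-squares coefficient of $v$ on $(1,z)$. Selected slopes are defined as before. We impose two conditions.

- **Validity.** The set $\mathcal P$ contains every distribution for which $\mathbb V(z)>0$, $\mathbb E[v\mid z]$ is affine, and $\mathbb E|z|^p+\mathbb E|v|^p<\infty$ for each $p\ge2$ with $\mathbb E|w|^p<\infty$.
- **Affine invariance.** The set $\mathcal P$ is closed under $(z,v)\mapsto(a_0+a_1z,\ v+b_0+b_1z)$ for all constants with $a_1>0$.

Both conditions hold for the full conditional restriction $\mathbb E[v\mid z]=\alpha+\beta z$. They hold for every space of standardized instruments with at most linear growth. If $w$ has all moments, they also hold for polynomial instruments up to any degree.

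**Theorem 4.1 (Lower bound for every error variance).** *Let $u$ and $\varepsilon$ be normal, and let $\mathcal P$ be valid and affine invariant. For every $\sigma>0$ and every $(k,l)$, selected slopes exist, and each of them satisfies*

$$|\beta_\sigma-\beta_{\rm OLS}|\le\sqrt{1-1/S}\;|\beta_0-\beta_{\rm OLS}| .$$

*Hence $R_\sigma\ge1-\sqrt{1-1/S}\ge0$. If $w$ is log-concave, then $R_\sigma\ge1-1/\sqrt2$.*

The proof does not require solving the transport problem. We exhibit one inexpensive feasible point and then show that a selected slope far from OLS would require a higher cost. Define

$$\omega=(\sigma_\varepsilon^2+\beta_0^2\sigma^2)^{1/2},\qquad c=\beta_0\sigma^2/\omega .$$

**Lemma 4.2 (An inexpensive exact regression).** *If $u$ and $\varepsilon$ are normal, there is a function $z$ of $(x,y)$ with $\mathbb V(z)>0$ such that $\mathbb E[x\mid z]=z$, $\mathbb E[y\mid z]$ is a multiple of $z$, and*

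$$\mathbb E[(z-x)^2]\le c^2(1-1/S).$$

Appendix C proves the lemma and the theorem. Moving $x$ back to the latent regressor costs $\sigma^2/2$, whereas the point in Lemma 4.2 has cost $O(\sigma^4)$. Both satisfy the conditional restriction exactly, so no valid system of moment conditions can exclude the cheaper one.

### 4.2 Examples

**Proposition 4.3 (Sharpness).** *Let $u$ and $\varepsilon$ be normal, let $k=l=0$, and let $w$ have a density with $S>1$. Fix $\sigma_\varepsilon$ and $\epsilon>0$. For every sufficiently small $\beta_0>0$, the following hold for all sufficiently small $\sigma$.*

*(a) Under the full conditional restriction, every selected slope satisfies $|R_\sigma-1/S|<\epsilon$.*

*(b) There is a valid and affine-invariant $\mathcal P$ with a selected slope satisfying $R_\sigma<1-\sqrt{1-1/S}+\epsilon$.*

The system in (b) is tailored to the observed distribution. It shows that the constant in Theorem 4.1 cannot be improved under the stated conditions. We do not know whether the full conditional restriction itself satisfies $R_\sigma\ge1/S$ in general.

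The next example uses restrictions that are affine invariant and true for the latent variables, but that go beyond the conditional mean.

**Proposition 4.4 (Restrictions on the residual distribution).** *Let $u$ and $\varepsilon$ be normal, let $k=l=0$, and let $w$ be standardized exponential or uniform. Let $\mathcal P$ require $v-\alpha-\beta z$ to be normal and independent of $z$. Then selected slopes exist, and $R_\sigma\to0$ as $\sigma\to0$.*

Appendix D proves both propositions.

## 5 Several Regressors and Earlier Work

### 5.1 A Bound in Every Dimension

Let $w,u,\beta_0,k,\delta_1$ take values in $\mathbb R^d$, with inner products replacing the products $\beta_0w$, $k\delta_1$, and $\beta z$ in (1)–(3). Assume $\mathbb V(w)=I$, and allow any covariance matrix $\Sigma_u$ for $u$. For $d>1$, the normalization restricts the metric: the cost of adjusting the regressors is Euclidean in coordinates in which $w$ has identity covariance.

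Set $\kappa=(\|\beta_0-k\|^2+l^2)/\sigma_\varepsilon^2$. For a regular space of functions on $\mathbb R^d$, define the symmetric matrix $\Gamma$ by

$$\nu^\top\Gamma\nu=\min\left\{\mathbb E\|\nabla h(w)\|^2+\kappa\,\mathbb E[(h(w)-\nu^\top w)^2]:\ h\in\mathcal H,\ \mathbb E[wh(w)]=\nu\right\}. \tag{7}$$

**Theorem 5.1 (Several regressors).** *Let $\mathcal H$ be regular and $\kappa>0$. As $\sigma\to0$, the selected slopes satisfy*

$$\beta_0-\beta_\sigma=\Gamma(\beta_0-\beta_{\rm OLS})+o(\sigma^2).$$

*If $w$ is log-concave, then $\operatorname{tr}(\Gamma^{-1})\le2d$, so the average eigenvalue of $\Gamma$ is at least $1/2$. The constant is optimal in every dimension.*

The trace bound uses Theorem 1.4 of Chen and Klartag (2026). It states that a log-concave $w$ with mean zero and identity covariance satisfies

$$\sum_{j=1}^dS_j\le2d,\qquad S_j=\sup\left\{\mathbb E[w_jh(w)]^2:\ h\in C_c^\infty(\mathbb R^d),\ \mathbb E\|\nabla h(w)\|^2\le1\right\}. \tag{8}$$

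### 5.2 Relation to Earlier Work

The closest result is the just-identified example of Kato (2026). The first-order equivalence between OTGMM and gradient-weighted GMM is due to Schennach and Starck (2026). Related expansions of the transport cost appear in Blanchet, Kang, and Murthy (2019) and Lin et al. (2024). Our Lemma B.1 is a version of this expansion for the present model. Small-error approximations follow Chesher (1991), and drifting error variances are used by Evdokimov and Zeleneev (2023). Instruments constructed from the mismeasured data, as in our remark, are studied by Lewbel (1997).

The variational description of Stein kernels is developed by Courtade, Fathi, and Pananjady (2019). The change of variable in Lemma 4.2 is the one-dimensional moment map of Cordero-Erausquin and Klartag (2015), which Fathi (2019) connects to Stein kernels. We combine it with the score identity of Stam (1959) and the variance inequality of Brascamp and Lieb (1976). Related optimization problems with conditional-mean constraints appear in Rayo and Segal (2010) and Kramkov and Xu (2022). To our knowledge, the share formula, the feasible point in Lemma 4.2, and the resulting bounds and examples are new.

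## 6 Conclusion

Overidentification improves on the just-identified OTGMM estimator by a limited amount. With small errors, regular instruments, and a scalar log-concave regressor, no positive-definite quadratic cost removes more than half of the attenuation. With normal errors of any variance, valid and affine-invariant moment conditions remove at most the fraction $1/\sqrt2$ for such a regressor. Both constants are optimal under their assumptions. A full first-order correction is possible with other weights, or, in our example, with restrictions on the residual distribution.

## Appendix A. Proof of Lemma 2.1

Let $s$ be centered with finite variance, density $f$, and Stein kernel $\tau$. Fubini's theorem gives

$$\mathbb E[sh(s)]=\mathbb E[\tau(s)h'(s)]\qquad(h\in\mathcal C). \tag{A.1}$$

In particular, $\mathbb E[\tau(s)]=\mathbb V(s)$. Since $h'$ ranges over all bounded continuous functions, the first claim follows.

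We use the Brascamp–Lieb inequality on an interval. If $\xi$ has density $e^{-U}$ on an open interval, with $U$ twice continuously differentiable and $U''>0$, then

$$\mathbb V(\varphi(\xi))\le\mathbb E[\varphi'(\xi)^2/U''(\xi)] \tag{A.2}$$

for every square-integrable, continuously differentiable $\varphi$.

To verify (A.2), first condition on a compact subinterval. Let $\Phi$ have mean zero and derivative $\varphi'^2/U''$. The Cauchy–Schwarz inequality gives $(\varphi(a)-\varphi(b))^2\le(U'(a)-U'(b))(\Phi(a)-\Phi(b))$. Averaging over independent copies gives $\mathbb V(\varphi)\le\mathbb E[U'\Phi]$. Integration by parts bounds this by $\mathbb E[\Phi']$, because $\Phi$ is nonpositive at the left endpoint and nonnegative at the right endpoint. Letting the subinterval increase proves (A.2).

Now suppose that $f$ is smooth on its interval, and put $\xi=\int_0^s dr/\tau(r)$. Then $ds/d\xi=\tau(s)$, and $\xi$ has density $p(\xi)=\tau(s)f(s)$ on an open interval. This density tends to zero at both ends and satisfies

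$$p'=-s\,p,\qquad -(\log p)''=\tau(s). \tag{A.3}$$

For the second claim, first let $s=w$ have density $e^{-U}$ on a compact interval, with $U$ smooth and convex up to the endpoints. Applying (A.2) to $\xi$ gives $S-1=\mathbb V(\tau)\le\mathbb E[\tau\tau'^2]$.

Differentiating $\tau'(t)=U'(t)\tau(t)-t$ gives $(f\tau')'=(U''\tau-1)f\ge-f$. Multiply by $\tau^2$, which vanishes at the endpoints, and integrate by parts. We obtain $2\mathbb E[\tau\tau'^2]\le S$, so $S\le2$.

Any log-concave distribution is a weak limit of such distributions, with convergence of second moments: convolve with a normal distribution, truncate, and standardize. The inequality $\mathbb E[wh(w)]^2\le2\mathbb E[h'(w)^2]$ passes to the limit for each $h\in\mathcal C$. ∎

## Appendix B. Proofs for the Small-Error Analysis

We work in dimension $d$. Standardized instruments are considered only for $d=1$.

### B.1 Expansion of the Transport Cost

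Let $\mathbf h$ be a column vector of basis functions of $\mathcal H$, with Jacobian $D\mathbf h$. Set $\theta_0=(0,\beta_0)$ and $e_0=y-\beta_0^\top x$, and define

$$H=\big(e_0D\mathbf h(x)+\mathbf h(x)(k-\beta_0)^\top,\ \ l\,\mathbf h(x)\big),\qquad G=-\mathbb E[\mathbf h(w)(1,w^\top)].$$

Let $P_0$ be the distribution of $(x,y)$ at $\sigma=0$, and let $M=\mathbb E_{P_0}[HH^\top]$. By independence, $M/\sigma_\varepsilon^2$ is the Gram matrix of the basis for the inner product

$$\langle f,h\rangle=\mathbb E[\nabla f(w)^\top\nabla h(w)]+\kappa\,\mathbb E[f(w)h(w)].$$

Hence $M$ is positive definite.

**Lemma B.1.** *Let distributions $P_n$ of $(x,y)$ converge to $P_0$ weakly and in second moments. Suppose that $r_n\to0$, $r_n>0$, and $\mathbb E_n[\mathbf h(x)e_0]/r_n\to b$. For standardized instruments, suppose also that $\mathbb E_nx$ and $\mathbb V_n(x)-1$ are $O(r_n)$. Put $q(t)=(b+Gt)^\top M^{-1}(b+Gt)$.*

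*(i) For each $t$ and all large $n$, there is a feasible adjustment at $\theta_0+r_nt$ that is a function of $(x,y)$ and satisfies $\mathbb E_n\|\delta\|^2/r_n^2\to q(t)$.*

*(ii) If feasible points $(\delta,\theta_n)$ satisfy $\|\delta\|_2=O(r_n)$, then $t_n=(\theta_n-\theta_0)/r_n$ is bounded and $\mathbb E_n\|\delta\|^2/r_n^2\ge q(t_n)-o(1)$.*

*Proof.* Take any adjustments with $\|\delta\|_2=O(r_n)$ and any bounded $t_n$. We first show that the moment vector at $\theta_0+r_nt_n$ equals

$$r_n(b+Gt_n)+\mathbb E_n[H\delta]+o(r_n). \tag{B.1}$$

The moment vector is $\mathbb E_n[\mathbf h(x+A)(e_0+B)]$, where $A=\delta_1$ and

$$B=(k-\beta)^\top\delta_1+l\delta_2-\alpha-(\beta-\beta_0)^\top x .$$

Both $A$ and $B$ are $O(r_n)$ in $L^2$. With $\Delta=\int_0^1(D\mathbf h(x+aA)-D\mathbf h(x))\,da$, the moment vector equals

$$\mathbb E_n[\mathbf h(x)(e_0+B)+e_0D\mathbf h(x)A]+\mathbb E_n[(\mathbf h(x+A)-\mathbf h(x))B]+\mathbb E_n[e_0\Delta A].$$

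The first term has the form (B.1). The second is $O(r_n^2)$ because $\mathbf h$ is Lipschitz. The matrix $\Delta$ is bounded and tends to zero in probability, and $e_0^2$ is uniformly integrable. Hence $\|e_0\Delta\|_2\to0$, and the third term is $o(r_n)$.

For standardized instruments, we have $A=\delta_1+a_0+a_1z$ with constants $a_0,a_1=O(r_n)$. The additional term is $o(r_n)$ because $\mathbb E_n[e_0\mathbf h'(x)(1,z)]\to\mathbb E[\varepsilon\mathbf h'(w)(1,w)]=0$.

For (i), take $\delta=r_nH^\top\lambda$, and let $F_n(\lambda)$ be the moment vector divided by $r_n$. On bounded sets, $F_n$ is continuous for large $n$ and converges uniformly to $b+Gt+M\lambda$, by (B.1). For large $n$, the map $\lambda\mapsto\lambda-M^{-1}F_n(\lambda)$ therefore sends the closed unit ball around $\lambda^*=-M^{-1}(b+Gt)$ into itself. Brouwer's theorem gives zeros $\lambda_n$ of $F_n$, and $\lambda_n\to\lambda^*$. Then $\lambda_n^\top\mathbb E_n[HH^\top]\lambda_n\to q(t)$.

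For (ii), feasibility makes $\theta_n$ the least-squares coefficient of $v$ on $(1,z)$. It differs by $O(r_n)$ from the coefficient of $y$ on $(1,x)$. The latter is $\theta_0+O(r_n)$ because $\mathcal H$ contains the affine functions. Thus $t_n$ is bounded, and (B.1) gives $\mathbb E_n[H\delta]=-r_n(b+Gt_n+o(1))$. The claim follows from Bessel's inequality,

$$\mathbb E_n\|\delta\|^2\ge\mathbb E_n[H\delta]^\top\mathbb E_n[HH^\top]^{-1}\mathbb E_n[H\delta].\qquad∎$$

Since $G$ has full column rank, $q$ has a unique minimizer $t^*$. The lemma implies that the infimal cost is $r_n^2(q(t^*)+o(1))/2$. It also implies that $t_n\to t^*$ for all feasible points whose costs are within $o(r_n^2)$ of the infimum.

### B.2 Proofs of Theorems 3.1 and 5.1

*The limiting quadratic form.* Put $\gamma=\Sigma_u\beta_0$, so that $\beta_0-\beta_{\rm OLS}=\sigma^2\gamma+o(\sigma^2)$. For $h\in\mathcal C$, independence and dominated convergence give

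$$\mathbb E[h(x)e_0]=-\sigma\,\mathbb E[\beta_0^\top u\,(h(w+\sigma u)-h(w))]=-\sigma^2\gamma^\top\mathbb E[\nabla h(w)]+o(\sigma^2). \tag{B.2}$$

Lemma B.1 therefore applies along any sequence $\sigma\to0$ with $r_n=\sigma^2$. For $t=(t_\alpha,t_\beta)$, the quantity $\sigma_\varepsilon^2q(t)$ is the squared norm on $(\mathcal H,\langle\cdot,\cdot\rangle)$ of the functional

$$h\mapsto\gamma^\top\mathbb E[\nabla h(w)]+t_\alpha\mathbb E[h(w)]+t_\beta^\top\mathbb E[wh(w)].$$

Let $\iota_j$ be the $j$th coordinate function, and let $h_j^*\in\mathcal H$ represent $h\mapsto\mathbb E[w_jh(w)]$. Then $\iota_j-\kappa h_j^*$ represents $h\mapsto\mathbb E[\partial_jh(w)]$. The functional above is thus represented by

$$t_\alpha/\kappa+\gamma^\top\iota+(t_\beta-\kappa\gamma)^\top h^* .$$

Constants are orthogonal to $\iota_j$ and $h_j^*$. The matrices $(\langle\iota_i,\iota_j\rangle)$ and $(\langle\iota_i,h_j^*\rangle)$ equal $(1+\kappa)I$ and $I$, respectively. In particular, the Gram matrix $K$ of $h^*$ is positive definite.

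The minimum of $\langle h,h\rangle$ subject to $\mathbb E[wh(w)]=\nu$ is $\nu^\top K^{-1}\nu$. Under this constraint, we have $\mathbb E[(h-\nu^\top w)^2]=\mathbb E[h^2]-\|\nu\|^2$, so $\Gamma=K^{-1}-\kappa I$. Completing the square gives

$$\sigma_\varepsilon^2q(t)=\frac{t_\alpha^2}{\kappa}+\gamma^\top(I-\Gamma)\gamma+(t_\beta+\Gamma\gamma)^\top(\Gamma+\kappa I)^{-1}(t_\beta+\Gamma\gamma). \tag{B.3}$$

Hence $t^*=(0,-\Gamma\gamma)$.

*The population value.* For small $\sigma$, the matrix $\mathbb V(z)$ stays near $I$ along minimizing sequences. Their slopes are therefore bounded, and selected slopes exist. Given $\beta_\sigma$, choose a feasible point with cost at most $Q^*_\sigma+\sigma^6$ and slope within $\sigma^3$ of $\beta_\sigma$. We call it an *approximate minimizer*. Lemma B.1 gives $\beta_\sigma=\beta_0-\sigma^2\Gamma\gamma+o(\sigma^2)$, which is the expansion in Theorem 5.1. For $d=1$, we have $\Gamma=\rho$ and $\gamma=\beta_0$, so (B.3) also gives Theorem 3.1(a).

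*The sample problem.* Let $d=1$ and $x_i=w_i+\sigma_nu_i$. The empirical distributions converge almost surely to $P_0$, weakly and in second moments. Write

$$h(x)e_0=h(x)\varepsilon-\sigma_n\beta_0uh(w)-\sigma_n^2\beta_0u^2(h'(w)+\Delta_n),$$

where $\Delta_n=\int_0^1(h'(w+a\sigma_nu)-h'(w))\,da$ satisfies $\mathbb E[u^2|\Delta_n|]\to0$. The first two terms have mean zero and bounded variance, so their sample means are $O_p(n^{-1/2})=o_p(\sigma_n^2)$. The sample analogue of (B.2) follows.

Every subsequence thus has a further subsequence along which Lemma B.1 applies almost surely. Along it, for large $n$, the adjustments whose cost is at most that of the point in part (i) form a compact set. The least-squares coefficient is continuous on this set, so the moment conditions define a closed subset and a global minimizer exists. The lemma gives $t_n\to t^*$ for all global minimizers, which proves Theorem 3.1(b).

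*The trace bound.* By mollification, a cutoff at radius tending to infinity, and dominated convergence, the suprema in (8) are unchanged if $h$ ranges over $\mathcal C$. Applying this to the minimizer in (7) gives $\nu_j^2\le S_j\,\nu^\top\Gamma\nu$ for all $\nu$. Hence $\Gamma$ is positive definite and $(\Gamma^{-1})_{jj}\le S_j$. By (8), we have $\operatorname{tr}(\Gamma^{-1})\le2d$. The arithmetic–harmonic mean inequality then gives $\operatorname{tr}\Gamma\ge d/2$.

For optimality, take independent standardized exponential coordinates and the instruments $1$, $w_j$, and $h_a(w_j)$. The calculation in Proposition 3.3 gives $h_j^*(w)=h_a(w_j)/\kappa$. Therefore $\Gamma=\frac{1+a}{2+a}I$, which tends to $I/2$ as $\kappa\to0$. ∎

## Appendix C. Proofs for the Large-Error Analysis

Define $e=(y-\beta_0x)/\omega$ and $s=x+ce$. Then $e$ is standard normal, and $s=w+N$ with $N=\sigma u+ce$. The pair $(N,e)$ is jointly normal, uncorrelated, and independent of $w$. Moreover, $\mathbb V(N)=\sigma^2\sigma_\varepsilon^2/\omega^2>0$. Thus $s$ is independent of $e$ and has a smooth positive density. With $V_s=\mathbb V(s)$ and $V_x=\mathbb V(x)$, we have

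$$x=s-ce,\qquad y=\beta_0x+\omega e,\qquad V_x=V_s+c^2,\qquad \beta_0-\beta_{\rm OLS}=\frac{\omega c}{V_x}. \tag{C.1}$$

### C.1 Proof of Lemma 4.2

If $S=\infty$, take $z=s$. Otherwise, let $\tau$ be the Stein kernel of $s$. For $h\in\mathcal C$, apply (5) conditionally on $N$ and integrate by parts in $N$. This gives

$$\mathbb E[sh(s)]=\mathbb E[wh(w+N)]+\mathbb V(N)\,\mathbb E[h'(s)]\le(\sqrt S+\mathbb V(N))\,\|h'(s)\|_2 .$$

Since $S\ge1$ and $V_s=1+\mathbb V(N)$, equation (A.1) implies

$$\mathbb E[\tau(s)]=V_s,\qquad\mathbb E[\tau(s)^2]\le SV_s^2 . \tag{C.2}$$

Let $\xi$ and $p$ be as in (A.3), and define

$$t=\frac{c}{SV_s},\qquad T=\xi-te,\qquad\psi=\mathbb E[s\mid T].$$

Extended by zero, $p$ is absolutely continuous, because it vanishes at the ends of its interval and $\int|p'|=\mathbb E|s|<\infty$. The density of $T$ is $p_T=p*\phi$, where $\phi$ is the $\mathcal N(0,t^2)$ density. Differentiating the first factor gives $(p_T'/p_T)(T)=-\mathbb E[s\mid T]$. Differentiating the second gives $(p_T'/p_T)(T)=\mathbb E[e\mid T]/t$. Therefore, we have

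$$\mathbb E[e\mid T]=-t\psi .$$

Set $z=\mathbb E[x\mid T]=(1+ct)\psi$, and note that $ct>0$. Then $\mathbb E[y\mid T]=\beta_0z-\omega t\psi$ is a multiple of $z$. Since $z$ is a function of $T$, both conditional-mean claims follow.

It remains to bound the cost. By (A.3), the negative log-density of $\xi$ given $T$ has second derivative $\tau(s)+t^{-2}$. Inequality (A.2) gives $\mathbb V(s\mid T)\le\mathbb E[\tau^2/(\tau+t^{-2})\mid T]$. The law of total variance, the Cauchy–Schwarz inequality, and (C.2) then give

$$\mathbb E[\psi^2]\ge\mathbb E\left[\frac{\tau}{1+t^2\tau}\right]\ge\frac{V_s^2}{V_s+t^2\mathbb E[\tau^2]}\ge\frac{V_s}{1+t^2SV_s}=\frac{V_s}{1+ct}.$$

Hence $\mathbb V(z)\ge(1+ct)V_s=V_s+c^2/S$, and $\mathbb E[(z-x)^2]=V_x-\mathbb V(z)\le c^2(1-1/S)$. ∎

### C.2 Proof of Theorem 4.1

Take $z$ from Lemma 4.2, and set $\delta_1=z-x$ and $\delta_2=0$. Then $\mathbb E[v\mid z]=\mathbb E[y\mid z]$ is linear, and the moment requirement in the validity condition holds by Jensen's inequality. This point is feasible, so

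$$2Q_\sigma^*\le c^2(1-1/S)<V_x . \tag{C.3}$$

Now consider any minimizing sequence; the terms $o(1)$ below refer to it. Let $\Pi$ be the $L^2$ projection onto the span of $1$ and $z$, and put $\pi=\mathbb E[\bar zx]$, so that $\Pi x=\pi\bar z$. Eventually $\|z-x\|_2^2<V_x$, which implies $\pi>0$. We also have

$$\pi^2=V_x-\|x-\Pi x\|_2^2\ge V_x-\|x-z\|_2^2\ge V_s+c^2/S-o(1). \tag{C.4}$$

Replacing $\delta$ by $\delta-\Pi\delta$ replaces $z$ by $\pi\bar z$ and adds an affine function of $z$ to $v$. By affine invariance, the new point is feasible. Its cost is lower by $\|\Pi\delta\|_2^2/2$, so

$$\|\Pi\delta\|_2^2\le\mathbb E\|\delta\|^2-2Q^*_\sigma=o(1). \tag{C.5}$$

Let $r=y-\beta_{\rm OLS}x$. This residual is orthogonal to $x$, and (C.1) gives $\mathbb V(r)=\omega^2V_s/V_x$. By (C.4) and (C.5), the slope satisfies

$$\beta=\frac{\mathbb E[\bar zv]}{\mathbb E[\bar zz]}=\frac{\mathbb E[\bar zy]+o(1)}{\pi+o(1)}=\beta_{\rm OLS}+\frac{\mathbb E[\bar zr]}{\pi}+o(1).$$

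Bessel's inequality gives $\pi^2/V_x+\mathbb E[\bar zr]^2/\mathbb V(r)\le1$. Combining it with (C.4), we obtain

$$\limsup\,(\beta-\beta_{\rm OLS})^2\le\frac{\omega^2V_s}{V_x^2}\cdot\frac{c^2(1-1/S)}{V_s+c^2/S}\le(1-1/S)(\beta_0-\beta_{\rm OLS})^2 .$$

The slopes are thus bounded, and all their limit points satisfy the stated inequality. Lemma 2.1 gives the log-concave case. ∎

## Appendix D. Proofs for the Examples

### D.1 Proof of Proposition 4.3

Fix a small $\eta\in(0,1-1/S)$. By Corollary 3.2, there is a regular $\mathcal H$ such that $\rho=\rho(\mathcal H,\kappa)\le1/S+\eta$ for all sufficiently small $\kappa=\beta_0^2/\sigma_\varepsilon^2$. Fix such a $\beta_0$ with $\kappa\le1$.

Every point satisfying the conditional restriction is feasible for $\mathcal H$. Apply Lemma B.1(ii) and (B.3) to approximate minimizers for the conditional restriction. Their costs are bounded through (C.3), and $c^2/\sigma^4\to\beta_0^2/\sigma_\varepsilon^2$. We obtain

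$$1-\rho+\frac{(R_\sigma-\rho)^2}{\rho+\kappa}\le1-\frac1S+o(1).$$

Hence $\limsup|R_\sigma-1/S|\le\eta+\sqrt{2\eta}$, which proves (a).

For (b), fix $0<\lambda<\sqrt{1-\rho}$. Let $\varphi\in(0,\pi/2)$ be the $L^2$ angle between $x$ and $y$, and define the acute angle $\vartheta$ by $\tan\vartheta=\lambda c/\sqrt{V_s}$. For small $\sigma$, we have $\vartheta<\varphi$.

Let $\mathcal P$ consist of the distributions that either satisfy the conditional restriction or have least-squares residual variance $\zeta_\sigma=\mathbb V(y)\sin^2(\varphi-\vartheta)$. This set is valid and affine invariant. To express it through moment conditions, add the residual variance $\zeta$ as a parameter and impose $(\zeta-\zeta_\sigma)\mathbb E[h(z)(v-\alpha-\beta z)]=0$ for all bounded $h$, together with the OLS conditions.

If the residual variance is $\zeta_\sigma$, the line spanned by $z-\mathbb Ez$ makes the angle $\varphi-\vartheta$ with $y$. Its angle with $x$ is then at least $\vartheta$, so $\mathbb E[(z-x)^2]\ge V_x\sin^2\vartheta$. Equality holds for the projection $z_0$ of $x$ onto the line obtained by rotating $x$ toward $y$ through $\vartheta$.

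As $\sigma\to0$, we have $V_x\sin^2\vartheta/\sigma^4\to\lambda^2\beta_0^2/\sigma_\varepsilon^2$. By Theorem 3.1(a), this limit is below the corresponding limit for $\mathcal H$. Thus $z_0$ costs less than every point satisfying the conditional restriction, and it is a global minimizer for small $\sigma$. With $r$ as in Appendix C.2, its slope is

$$\beta_{\rm OLS}+\tan\vartheta\,\sqrt{\mathbb V(r)/V_x}=\beta_{\rm OLS}+\lambda(\beta_0-\beta_{\rm OLS}).$$

Hence $R_\sigma=1-\lambda$. Taking $\eta$ small and $\lambda$ close to $\sqrt{1-\rho}$ proves (b). ∎

### D.2 Proof of Proposition 4.4

By (C.1), we have $y=\beta_0s+(\omega-\beta_0c)e$. Hence $z=s$ is feasible with cost $c^2/2=O(\sigma^4)$. The set $\mathcal P$ is affine invariant, so the argument following (C.3) applies with $1/S$ replaced by zero. In particular, selected slopes exist.

Take approximate minimizers as in Appendix B.2. They satisfy $\|z-s\|_2=O(\sigma^2)$, and hence $(\alpha,\beta)=(0,\beta_0)+O(\sigma^2)$. The inequality in (C.5) gives $\operatorname{Cov}(z,\delta_1)=O(\sigma^3)$, so

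$$\mathbb V(z)=V_x+o(\sigma^2)=V_s+o(\sigma^2). \tag{D.1}$$

Put $m=\alpha+\beta z$, $m_0=\beta_0s$, and $D=\mathbb V(m)-\mathbb V(m_0)$. For some constant $C$, we have $\|m-m_0\|_2\le C\sigma^2$, and so $D=O(\sigma^2)$. The outcome $y$ is the sum of $m$ and an independent centered normal variable, and the same holds for $m_0$. Comparing characteristic functions shows that one of the distributions of $m$ and $m_0$ is the convolution of the other with $\mathcal N(0,|D|)$.

Let $F'=\chi\in C_c^\infty(\mathbb R)$. Taylor expansions based on this convolution and on the bound for $m-m_0$ give, respectively,

$$\mathbb E[F(m)]-\mathbb E[F(m_0)]=\tfrac D2\big(\mathbb E[\chi'(\beta_0w)]+o(1)\big),$$

$$\big|\mathbb E[F(m)]-\mathbb E[F(m_0)]\big|\le C\sigma^2\big(\|\chi(\beta_0w)\|_2+o(1)\big).$$

Therefore $\limsup|D|/\sigma^2\le2C\|\chi(\beta_0w)\|_2/|\mathbb E[\chi'(\beta_0w)]|$.

Take $\chi$ to be a bump of height one centered at a finite endpoint of the support of $\beta_0w$, and let its width tend to zero. The numerator tends to zero. The denominator tends to the size of the jump of the density, which is positive. Hence $D=o(\sigma^2)$, that is, $\beta^2\mathbb V(z)=\beta_0^2V_s+o(\sigma^2)$. Together with (D.1) and $\beta\to\beta_0$, this gives $\beta=\beta_0+o(\sigma^2)$. ∎
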